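# The Sum-Rate–CRB Trade-off in ISAC Beamforming: Worst-Case Inapproximability and an Approximation Scheme under Correlated Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station with $N$ antennas serves $K$ users by linear beamforming while sensing an extended target, and the users treat all interference as noise. We study the largest sum rate attainable when the Cramér-Rao bound (CRB) may exceed its minimum by a factor $1+\delta$. Firstly, we determine the high-SNR multiplexing gain for every channel and every $\delta$. Secondly, we show that for every fixed $\delta\ge0$ the sum rate is NP-hard to approximate within $N^{1/(\log\log N)^{c}}$, for an absolute constant $c$. For $\delta=N^{-2a}$ with $1/2\le a\le1$ and unrestricted SNR, the ratio $O(N^a)$ is achievable in polynomial time, while $N^{a-\epsilon}$ is NP-hard. Thirdly, we show that fading removes this barrier. Suppose that the channels are independent Rayleigh vectors with arbitrary known covariances of bounded norm, and that the SNR and $K/N$ are bounded. Then, for each fixed $\epsilon>0$, a polynomial-time algorithm meets the power and CRB constraints and, with probability $1-e^{-\Omega(N)}$, comes within $\epsilon$ nats per antenna of the global optimum for all $\delta$ simultaneously.

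## I. Introduction

In integrated sensing and communication (ISAC), one transmitted signal carries data and probes a target. The two tasks ask for different transmit covariances. An extended target is best estimated with an isotropic covariance, whereas the users are best separated by a covariance adapted to their channels. The curve of sum rate against CRB measures this conflict.

Wu, Wang, Liu, and Liu [1] compute points of this curve by branch and bound (B&B). Their iteration bound is exponential in $K$, and their learned acceleration has no optimality guarantee. They also observe that the problem becomes convex for orthogonal channels, and that random channels in high dimension are almost orthogonal. Two questions follow. Can the curve be computed efficiently, even roughly, for all channels? Does the randomness of fading make it tractable when $K$ is proportional to $N$, so that the total interference does not vanish?

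We answer the first question negatively, unless P $=$ NP, and the second positively, for bounded SNR and load.

### A. Related Works

**Optimization for ISAC.** CRB minimization with prescribed signal-to-interference-plus-noise ratios (SINRs) is a convex problem [2], for which fast solvers exist [3]. For the sum rate, the available methods are B&B [1] and local algorithms [4], [5]. The work [6] fixes the transmit covariance. It notes that zero-forcing then requires a diagonal received covariance, and it derives a nuclear-norm dual for SINR balancing. We build on both observations.

**Hardness.** The NP-hardness invoked in [1] was proved for interference networks [7], a different model from a single base station. We know of no earlier inapproximability result for the sum-rate–CRB problem. Our reductions start from [8], [9], and one of them uses the standard list-decoding argument for label cover (see, e.g., [10]).

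**Large random systems.** Deterministic equivalents [11] evaluate prescribed precoders such as regularized zero-forcing, but do not compare them with the global optimum. Grouping users by covariance appears in [12]. Our grouping is a spectral form of the weak regularity method [13]. We also borrow two ideas from free probability: following a convex iteration by noncommutative polynomials (cf. [14]), and using concentration at speed $N^2$ to control all diagonal matrices at once (cf. [15]).

### B. Our Contributions

- **High-SNR trade-off.** We find the exact CRB cost of serving any set of users without interference, and hence the multiplexing gain (Theorem 1). For large uncorrelated Rayleigh systems this gives a scalar formula (Corollary 1).
- **Inapproximability.** We prove almost-polynomial hardness at every fixed CRB budget, and polynomial hardness near the sensing-optimal point (Theorem 2). The latter uses exponentially large SNR. For $\delta\le1/N$ we give an algorithm with the matching exponent (Theorem 3).
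- **Near-global optimality in polynomial time.** For correlated Rayleigh fading with bounded SNR, covariance norms and load, we replace the B&B tree by a list of convex problems (Theorem 4). The list depends only on the channel statistics, and its length does not grow with $N$ or $K$. With high probability it recovers the whole trade-off curve to within $\epsilon N$.

### C. Organization and Notations

Section II states the problem, and Section III derives its basic properties. Section IV treats the worst case, Section V treats fading channels, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* Logarithms are natural and $[K]=\{1,\dots,K\}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The normalized trace is $\tau=N^{-1}\mathrm{Tr}$. Hardness results are in the bit model. In algorithms, we regard eigendecompositions and convex programs as polynomial-time operations and suppress their rounding errors.

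## II. System Model and Problem Formulation

### A. System Model

We use the model of [1]. The base station sends one unit-power stream to each single-antenna user through the beamformers $W=[w_1,\dots,w_K]$. It also sends uncorrelated sensing streams through a matrix $W_A$. The transmit covariance is $R=WW^H+W_AW_A^H$. A *design* is therefore a pair $(W,R)$ with $R\succeq WW^H$ and $R\succ0$.

We rescale the power budget to $N$ and the noise variance to $1$. Thus $H=[h_1,\dots,h_K]$ is the physical channel matrix multiplied by $\sqrt{P_T/(N\sigma_C^2)}$, where $P_T$ is the physical power budget and $\sigma_C^2$ is the noise variance.

### B. Problem Formulation

**Communication metric.** The SINR $\gamma_k$ and the rate $r_k$ of user $k$ are determined by
$$
q_k:=\frac{\gamma_k}{1+\gamma_k}=\frac{|h_k^Hw_k|^2}{1+h_k^HRh_k},\qquad r_k=\log(1+\gamma_k).
$$
We choose the phase of $w_k$ so that $h_k^Hw_k\ge0$.

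**Sensing metric.** The CRB of the target response matrix is proportional to $\mathrm{Tr}(R^{-1})$ [2], which is minimized by $R=I$. The covariances with CRB at most $1+\delta$ times the minimum form the compact convex set
$$
\mathcal R_\delta=\{R\succ0:\ \mathrm{Tr}(R)\le N,\ \mathrm{Tr}(R^{-1})\le(1+\delta)N\}.
$$
The trade-off curve is
$$
\mathsf{SR}(\delta)=\max\Big\{\sum_kr_k:\ R\in\mathcal R_\delta,\ WW^H\preceq R\Big\}.\tag{1}
$$
The problem solved in [1] is its weighted form, with $\rho>0$:
$$
\max\Big\{\sum_kr_k-\rho\,\mathrm{Tr}(R^{-1}):\ \mathrm{Tr}(R)\le N,\ WW^H\preceq R\Big\}.\tag{2}
$$

## III. Theoretical Properties of Problem (1)

### A. Basic Inequalities

In Sections III and IV we discard users with zero channels. For a design, put $v_k=R^{-1/2}w_k$ and $x_k=R^{1/2}h_k/\|R^{1/2}h_k\|$. Then $\sum_kv_kv_k^H\preceq I$. Let $X_S$ have columns $x_k$, $k\in S$.

**Lemma 1.** *Every design has the following properties.*

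*(a) If $R\in\mathcal R_\delta$, its eigenvalues satisfy $\sum_i(\lambda_i-1)^2/\lambda_i\le\delta N$.*

*(b) $\sum_kq_k\le N$, $\ q_k\le r_k\le(1+r_k)q_k$, and $\gamma_k\le\|R\|\|h_k\|^2$.*

*(c) With $\Delta^2=2\sum_{k\in S}(1+\gamma_k)^{-1}$, we have $\|X_S\|\le1+\Delta$ and $\|X_S^HX_S-I\|_F\le2\Delta+\Delta^2$.*

*Proof.* The sum in (a) equals $\mathrm{Tr}(R+R^{-1})-2N$. Part (b) follows from $q_k\le\|v_k\|^2$, $q_k=1-e^{-r_k}$, and $\gamma_k\le|h_k^Hw_k|^2$.

For (c), let $V=[v_1,\dots,v_K]$ and $U=[V,(I-VV^H)^{1/2}]$. Then $U^H$ is an isometry, and the $k$-th entry of $U^Hx_k$ is at least $\sqrt{q_k}\ge q_k$. Hence $\|U^Hx_k-e_k\|^2\le2(1-q_k)$. So $U^HX_S$ is within Frobenius distance $\Delta$ of a matrix with orthonormal columns. ∎

### B. Closed-Form Trade-off at High SNR

For $k\in S$, let $\theta_k$ be the angle between $h_k$ and the span of the other channels in $S$, with $\theta_k=\pi/2$ if $|S|=1$. Define
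$$
E(S)=\sum_{k\in S}\Big(\frac1{\sin\theta_k}-1\Big)\in[0,\infty].
$$

**Theorem 1.** *(a) Some $R\in\mathcal R_\delta$ satisfies $h_j^HRh_k=0$ for all distinct $j,k\in S$ if and only if*
$$
E(S)\le N(\sqrt{1+\delta}-1).\tag{3}
$$
*In that case an explicit feasible design has $\gamma_k=\|h_k\|^2\sin\theta_k\cdot N/(N+E(S))$ for all $k\in S$.*

*(b) Fix $\delta\ge0$ and replace $H$ by $\sqrt s\,H$. As $s\to\infty$, $\mathsf{SR}(\delta)/\log s$ tends to*
$$d(\delta):=\max\{|S|:\ S\text{ satisfies (3)}\}.$$

*Proof.* See Appendix A. ∎

In particular, $d(0)$ is the largest number of mutually orthogonal channels.

**Corollary 1.** *Let the channels be independent, uncorrelated Rayleigh vectors with arbitrary path losses. Fix $\delta\ge0$, and let $x\in[0,1)$ solve*
$$
1-x+\frac{x}{\sqrt{1-x}}=\sqrt{1+\delta}.
$$
*If $N\to\infty$ and $\log K=o(N)$, then $d(\delta)/N-\min\{K/N,x\}\to0$ in probability.*

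*Proof.* See Appendix A. ∎

For small $\delta$ we have $x\sim\sqrt\delta$. CRB losses of 1, 3 and 10 dB give $x\approx0.41$, $0.63$ and $0.91$.

## IV. Worst-Case Approximability

### A. Hardness of Approximation

**Theorem 2.** *(a) There is an absolute constant $c$ such that the following holds with $\Lambda=N^{1/(\log\log N)^c}$. Let $\delta=\delta(N)$ be rational and computable in time polynomial in $N$, with $N^{-1/2}\le\delta\le N^{O(1)}$ for large $N$. Then it is NP-hard to distinguish*
$$
\mathsf{SR}(\delta)\ge N/5\qquad\text{from}\qquad\mathsf{SR}(\Lambda\delta)\le N/(6\Lambda).
$$
*This holds even when $K$ and the entries of $H$ are integers bounded by a polynomial in $N$.*

*(b) Fix $a\in(0,1]$ and $\epsilon\in(0,a)$. For any budget $0\le\delta\le N^{-2a}$, it is NP-hard to approximate $\mathsf{SR}(\delta)$ within $N^{a-\epsilon}$. The hard instances have $K=N$ and SNR $2^{O(N)}$.*

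*Proof.* See Appendix B. ∎

Part (a) applies even to algorithms that may exceed the budget $\delta$ by the factor $\Lambda$.

The sensing constraint is the cause of this hardness. Without it, maximizing $\sum_kq_k$ is sum mean-square-error (MSE) minimization, which has a convex reformulation [16]. By Lemma 1(b), this gives an $O(\log N)$-approximation on the channels of part (a).

The weighted problem (2) is hard as well. Take $\delta=1$ in part (a) and $\rho=1/20$. In the first case the value of (2) is at least $N/10$. In the second case it is negative for large $N$. Indeed, a design with $R\in\mathcal R_\Lambda$ has objective at most $N/(6\Lambda)-N/20$, and any other design has objective at most $O(N\log N)-\Lambda N/20$.

### B. A Matching Algorithm for Tight Budgets

**Theorem 3.** *For every channel and every $0\le\delta\le1/N$, a deterministic polynomial-time algorithm approximates (1) within $O(\min\{N,\delta^{-1/2}\})$.*

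*Proof.* See Appendix C. ∎

Thus, unless P $=$ NP, the optimal approximation exponent is $a$ at $\delta=N^{-2a}$ for $1/2\le a\le1$, and it is $1$ at $\delta=0$.

## V. Proposed Approximation Scheme for Fading Channels

In this section, $s\ge1$ and the integer $\beta\ge1$ are fixed, and
$$
h_k\sim\mathcal{CN}(0,\Sigma_k/N)\ \text{independently},\qquad\|\Sigma_k\|\le s,\qquad K\le\beta N.\tag{4}
$$
The covariances $\Sigma_k$ are known. They may be singular, distinct and noncommuting. At a fixed transmit SNR, (4) includes both simulation scenarios of [1]. By adding users with $\Sigma_k=0$, we assume $K=\beta N$.

### A. A Weighted-MSE Reformulation

For weights $\xi=(\omega_k,u_k)_{k\in[K]}$ with $\omega_k\ge1$ and $u_k\ge0$, the weighted-MSE inequality [17] reads
$$
r_k\ge\log\omega_k+1-\omega_k\big[1-2u_k\mathrm{Re}(h_k^Hw_k)+u_k^2(1+h_k^HRh_k)\big].\tag{5}
$$
Equality holds at $\omega_k=1+\gamma_k$ and $u_k=h_k^Hw_k/(1+h_k^HRh_k)\le1/2$. Put
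$$
A=H\,\mathrm{diag}(\omega_ku_k^2)H^H,\qquad B=H\,\mathrm{diag}(\omega_ku_k),\qquad C=BB^H,
$$
and $g(\xi)=\sum_k(\log\omega_k+1-\omega_k-\omega_ku_k^2)$. The right sides of (5) add up to
$$g(\xi)+2\,\mathrm{Re}\,\mathrm{Tr}(B^HW)-\mathrm{Tr}(AR).$$
Subject to $WW^H\preceq R$, this is maximized by $W=R^{1/2}Q$, where $Q$ is the polar factor of $R^{1/2}B$. The maximum is $g(\xi)+f(R)$, where
$$
f(R)=2\|R^{1/2}C^{1/2}\|_*-\mathrm{Tr}(AR)=2\,\mathrm{Tr}\big[(C^{1/2}RC^{1/2})^{1/2}\big]-\mathrm{Tr}(AR).
$$
The function $f$ is concave. Define $\Psi_\delta(A,C)=\max_{R\in\mathcal R_\delta}f(R)$.

**Lemma 2.** *Given $M,\beta,\epsilon$, there are $\Omega\ge1$ and a finite set $\mathcal A\subset[1,\Omega]\times[0,1/2]$ such that, whenever $\|H\|\le M$ and $\delta\ge0$,*
$$
\max_{\xi\in\mathcal A^K}\{g(\xi)+\Psi_\delta(A,C)\}\ge\mathsf{SR}(\delta)-\epsilon N.
$$

*Proof.* Take an optimal design and the weights that give equality in (5). We have
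$$\sum_k(1+\gamma_k)\le\sum_k(1+h_k^HRh_k)\le(\beta+M^2)N.$$
Replacing $\omega_k$ by $\min\{\omega_k,\Omega\}$ lowers the right side of (5) by at most $(1+\gamma_k)/\Omega$. Rounding both weights to a grid of mesh $\zeta$ then changes it by $O(\Omega\zeta)(1+h_k^HRh_k)$. Take $\Omega$ large and then $\zeta$ small. ∎

### B. Two Structural Results

It remains to search $\mathcal A^K$. The matrices $A$ and $C$ do not commute in general, and we have no closed form for $\Psi_\delta$. We show instead that a bounded number of traces determine it approximately.

For a *word* $w$, that is, a finite product of two symbols, call $\tau(w(A,C))$ a *moment* of $(A,C)$. We also use the smoothed objective
$$
f_\nu(R)=2\,\mathrm{Tr}\big[(C^{1/2}RC^{1/2}+\nu^2I)^{1/2}\big]-\mathrm{Tr}(AR)
$$
and the projected gradient iteration
$$
R_0=I,\qquad R_{t+1}=\mathrm{Proj}_{\mathcal K}\big(R_t+\mu\nabla f_\nu(R_t)\big),\qquad\mathcal K=\mathcal R_\delta\cap\{R\preceq bI\}.\tag{6}
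$$

**Lemma 3.** *Given $M$ and $\epsilon$, there are positive constants $b,\nu,\mu,T,d,\eta$ such that the following holds for all $N$, all $\delta\ge0$, and all positive semidefinite $N\times N$ matrices $A,C,A',C'$ of norm at most $M$.*

*(a) Some iterate of (6) with $t<T$ has $f(R_t)\ge\Psi_\delta(A,C)-\epsilon N$.*

*(b) If the moments of $(A,C)$ and $(A',C')$ differ by at most $\eta$ for every word of length at most $d$, then $|\Psi_\delta(A,C)-\Psi_\delta(A',C')|\le\epsilon N$.*

*Proof.* See Appendix D. ∎

Next we divide the users into boundedly many groups, within which they are interchangeable as far as moments are concerned. For $y_1,\dots,y_\ell\in[0,1]^K$, put
$$
m(y_1,\dots,y_\ell)=\tau\Big(\prod_{i=1}^{\ell}H\,\mathrm{diag}(y_i)H^H\Big).
$$

**Lemma 4.** *Assume (4). There is $M=M(\beta,s)$ such that, for all fixed $d$ and $\eta>0$, there are constants $J_0$ and $c_1>0$ with the following property. From $\Sigma_1,\dots,\Sigma_K$ one can compute in polynomial time a partition of $[K]$ into at most $J_0$ groups. For large $N$, with probability at least $1-e^{-c_1N}$, we have $\|H\|\le M$ and*
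$$
|m(y_1,\dots,y_\ell)-m(y_1\circ\pi,\dots,y_\ell\circ\pi)|\le\eta
$$
*for all $\ell\le d$, all $y_i\in[0,1]^K$, and all permutations $\pi$ that preserve each group.*

*Proof.* See Appendix E. ∎

Uniformity in the $y_i$ is needed because the optimal weights depend on $H$.

### C. Proposed Algorithm

**Algorithm 1** (its constants are fixed in the proof of Theorem 4).

*Offline, from the covariances:*

1. Compute the groups of Lemma 4.
2. Cut each group into consecutive blocks of $\lceil\zeta K\rceil$ users, with the last block possibly smaller.
3. Let $\Xi$ be the list of all $\xi\in\mathcal A^K$ that are constant on each block.

*Online, from $H$ and $\delta$:*

4. For each $\xi\in\Xi$, run $T$ steps of (6), keep the iterate $R$ with the largest $f$, and set $W=R^{1/2}Q$.
5. Return the design with the largest sum rate.

### D. Global Optimality of the Proposed Algorithm

**Theorem 4.** *Fix $\beta,s$ and $\epsilon>0$, and assume (4). Algorithm 1 runs in time polynomial in $N$ and always returns a feasible design. The size of $\Xi$ is bounded in terms of $\beta,s,\epsilon$ alone. With probability $1-e^{-\Omega(N)}$, simultaneously for all $\delta\ge0$, the returned sum rate is at least $\mathsf{SR}(\delta)-\epsilon N$.*

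*On the same event, for every $\rho>0$, maximizing $g(\xi)+f(R)-\rho\,\mathrm{Tr}(R^{-1})$ over $\xi\in\Xi$ and $R\succ0$ with $\mathrm{Tr}(R)\le N$ solves (2) to within $\epsilon N$.*

*Proof.* Take $M$ from Lemma 4, and then $\Omega,\mathcal A$ from Lemma 2. Apply Lemma 3 with norm bound $\Omega^2M^2$ to obtain $d,\eta$ and the parameters of (6). Apply Lemma 4 with $d$ and accuracy $\eta/(2\Omega^{2d})$, and work on its event.

Fix $\delta$ and take a maximizer $\xi$ in Lemma 2. Sort its entries within each group. This leaves $g$ unchanged. A moment of length $\ell$ equals $\Omega^{2\ell}m(y_1,\dots,y_\ell)$, where each $y_i$ is $(\omega_ku_k^2/\Omega^2)_k$ or $(\omega_k^2u_k^2/\Omega^2)_k$. Hence sorting changes each moment of length at most $d$ by at most $\eta/2$.

After sorting, each group has fewer than $|\mathcal A|$ blocks on which the weights are not constant. Changing the weights of at most $n=J_0|\mathcal A|\lceil\zeta K\rceil$ users therefore gives some $\xi'\in\Xi$. This alters $A$ and $C$ by matrices of bounded norm and rank at most $n$. So it changes these moments by $O(n/N)$ and $g$ by $O(n)$, with constants independent of $\zeta$. For a small constant $\zeta$ and large $N$, the changes are at most $\eta/2$ and $\epsilon N$, respectively.

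Let $A',C'$ be the matrices of $\xi'$. Lemmas 2 and 3(b) give
$$
g(\xi')+\Psi_\delta(A',C')\ge\mathsf{SR}(\delta)-3\epsilon N.\tag{7}
$$
By Lemma 3(a) and (5), the output has sum rate at least $\mathsf{SR}(\delta)-4\epsilon N$. It is feasible because all iterates lie in $\mathcal R_\delta$. There are at most $J_0+1/\zeta$ blocks, so $|\Xi|\le|\mathcal A|^{J_0+1/\zeta}$.

For (2), apply (7) with $1+\delta=\tau(R_*^{-1})$, where $R_*$ is optimal for (2). Finally, replace $\epsilon$ by $\epsilon/4$. ∎

The guarantee is multiplicative when $N^{-2}\sum_k\mathrm{Tr}(\Sigma_k)$ is bounded below. In that case $\|H\|_F^2=\Omega(N)$ with high probability, and the design $R=I$, $W=H/M$ has
$$\sum_kq_k\ge\frac{\|H\|_F^4}{KM^2(1+M^2)}=\Omega(N).$$

## VI. Conclusion

Unless P $=$ NP, the sum-rate–CRB curve cannot be approximated in polynomial time within any polylogarithmic factor for arbitrary channels. Under correlated Rayleigh fading with bounded SNR, covariance norms and load, it can be computed with high probability to any fixed accuracy per antenna in polynomial time.

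Theorem 4 is a complexity result: its constants are very large, and unlike B&B it gives no certificate for an individual channel. Whether the dependence on $1/\epsilon$ can be made polynomial remains open, as does the exact worst-case ratio for $\delta\gg1/N$.

## Appendix A: Proofs of Theorem 1 and Corollary 1

**Necessity of (3).** The vectors $x_k$, $k\in S$, are orthonormal. Complete them to an orthonormal basis $\{x_i\}$. By the Cauchy–Schwarz inequality,
$$
N\sqrt{1+\delta}\ge\sqrt{\mathrm{Tr}(R)\,\mathrm{Tr}(R^{-1})}\ge\sum_i\|R^{1/2}x_i\|\,\|R^{-1/2}x_i\|,
$$
and every term is at least $1$. For $k\in S$, the vector $R^{-1/2}x_k$ is parallel to $h_k$, while $R^{1/2}x_k$ is orthogonal to the other channels in $S$. Their inner product is $1$, so this term is at least $1/\sin\theta_k$. The sum is therefore at least $N+E(S)$.

**Sufficiency.** By (3), the channels in $S$ are linearly independent. Put $z_k=h_k/(\|h_k\|\sqrt{\sin\theta_k})$, and let $\{w_k\}_{k\in S}$ be the dual basis of $\{z_k\}$ in their span. Then $\|z_k\|^2=\|w_k\|^2=1/\sin\theta_k$. Let $P$ project onto the orthogonal complement of the span, and set
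$$
R=\sum_{k\in S}w_kw_k^H+P,\qquad\text{so that}\qquad R^{-1}=\sum_{k\in S}z_kz_k^H+P.
$$
Both traces equal $N+E(S)$. User $k\in S$ receives no interference and has signal power $\|h_k\|^2\sin\theta_k$. Scaling all powers by $N/(N+E(S))$ gives the stated design.

**Part (b).** Part (a) gives the lower bound. For the upper bound, take optimal designs along any sequence $s\to\infty$. Pass to a subsequence on which $R$ converges in $\mathcal R_\delta$ and each $\gamma_k$ is either bounded or tends to infinity. Let $S$ be the set of users of the second kind. By Lemma 1(c), their channels are orthogonal with respect to the limiting $R$, so $|S|\le d(\delta)$. By Lemma 1(b), the sum rate is at most $|S|\log s+O(1)$. ∎

**Corollary 1.** Angles do not depend on path losses, so let $h_k\sim\mathcal{CN}(0,I/N)$. Fix $y\in(0,1)$, and put $n=\lceil yN\rceil$ and $e(y)=y((1-y)^{-1/2}-1)$. For one fixed set $S$ of size $n$, each $\sin^2\theta_k$ has the $\mathrm{Beta}(N-n+1,n-1)$ law, which concentrates exponentially at $1-y$. Hence $E(S)/N\to e(y)$ in probability.

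To bound all sets of size $n$ from below, fix $t>0$ and define
$$
F_S=\sum_{k\in S}\max\big\{1,[(H_S^HH_S+tI)^{-1}]_{kk}\big\}^{1/2}.
$$
We have $\sin^{-2}\theta_k=\|h_k\|^2[(H_S^HH_S)^{-1}]_{kk}\ge1$. Since $\log K=o(N)$, we also have $\min_k\|h_k\|\ge1-o(1)$ with high probability. Hence $E(S)+n\ge(1-o(1))F_S$ for all $S$.

The map $H_S\mapsto(H_S^HH_S+tI)^{-1}$ is $t^{-3/2}$-Lipschitz in Frobenius norm. So $F_S$ is an $O_t(1)$-Lipschitz function of the standard Gaussian matrix $\sqrt NH_S$. By Gaussian concentration [18], it deviates from its mean by $\epsilon N$ with probability $e^{-\Omega(N^2)}$. There are at most $K^N=e^{o(N^2)}$ sets, so a union bound applies.

By unitary invariance and the Marchenko–Pastur law [19], each diagonal entry of the regularized inverse converges in probability to a constant. This constant increases to $1/(1-y)$ as $t\downarrow0$. It follows that $\min_{|S|=n}E(S)/N\ge e(y)-o(1)$ in probability.

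Finally, $E$ is monotone under inclusion, $e$ is strictly increasing, and $e(x)=\sqrt{1+\delta}-1$. Letting $y$ approach $x$ from either side proves the claim. ∎

## Appendix B: Proof of Theorem 2

### Part (a)

We use the projection PCP of Dinur, Harsha, and Kindler [8, Theorem 5.1], which is their construction before sequential repetition. One answer determines the others, so the accepted assignments of each constraint can be listed in polynomial time. Their theorem gives the following.

*There is a constant $c_0$ for which the following problem is NP-hard. The input is a system of constraints of arity at most $\kappa\le(\log\log n)^{c_0}$. The numbers of constraints, variable–value pairs and listed accepted assignments are each at most $n$. One must decide whether the system is satisfiable, or every assignment satisfies at most a fraction $\sigma=n^{-1/(\log\log n)^{c_0}}$ of it.*

**Construction.** Delete unused variables. Repeat all constraints equally often, so that their number $m$ lies in $[n^4,2n^4]$. Each variable $i$ then occurs in $d_i\ge n^3$ constraints, and $\sum_id_i\le\kappa m$.

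Use one coordinate vector $f_j$ for each constraint $j$, and one coordinate vector $e_{i,a}$ for each of the $D\le n$ variable–value pairs. Thus $N=m+D\le2m$. Put $L_i=\lfloor\sqrt{\delta d_i}/\kappa\rfloor$. For large $n$,
$$
L_i^2\ge\frac{\delta d_i}{4\kappa^2}\ge\frac n{8\kappa^2}.\tag{8}
$$
For each constraint $j$ and each assignment $\alpha$ that it accepts, create a user with channel
$$
h_{j,\alpha}=f_j+\sum_{i\text{ in }j}L_i\,e_{i,\alpha_i}.
$$
Take $c=2c_0+1$. For large $n$ we then have
$$\sigma\le\Lambda^{-8\kappa},\qquad64\kappa^2\le\Lambda,\qquad4\Lambda^2\le L_i^2.$$

**Satisfiable case.** Let $\alpha^*$ satisfy the system. Take $R$ diagonal, with entry $1/(\kappa L_i^2)$ at $e_{i,\alpha_i^*}$ and $1$ elsewhere. Then $\mathrm{Tr}(R)\le N$ and
$$\mathrm{Tr}(R^{-1})\le N+\sum_i\kappa L_i^2\le N+\delta m.$$
For each $j$, give the beamformer $f_j$ to the user that agrees with $\alpha^*$. This user has signal power $1$ and interference at most $1$. The sum rate is at least $m\log(3/2)\ge N/5$.

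**Unsatisfiable case.** Consider any design with $R\in\mathcal R_{\Lambda\delta}$. Let $\Pi$ be the orthogonal projector onto $R^{1/2}\mathrm{span}\{e_{i,a}\}$, which has dimension $D$. All users $k$ of constraint $j$ share the vector
$$y_j:=(I-\Pi)R^{1/2}h_k=(I-\Pi)R^{1/2}f_j.$$
Splitting $w_k^Hh_k=v_k^HR^{1/2}h_k$ according to $\Pi$ gives
$$
q_k\le2\|\Pi v_k\|^2+\frac{2|v_k^Hy_j|^2}{1+h_k^HRh_k}.
$$
Let $\mu_j$ be the minimum of $h_k^HRh_k$ over the users of $j$, and call $j$ *good* if $\mu_j\le\Lambda^2$. We have $\|y_j\|^2\le\min\{\mu_j,f_j^HRf_j\}$. Summing over $k$, and using $\sum_kv_kv_k^H\preceq I$ and $\mathrm{Tr}(R)\le N$, we obtain
$$
\sum_kq_k\le2D+2\sum_j\frac{\|y_j\|^2}{1+\mu_j}\le2D+\frac{2N}{\Lambda^2}+2\,\#\{\text{good }j\}.\tag{9}
$$

We now decode an assignment from $R^{-1}$. Let $Y$ be the part of $R^{-1}$ on the eigenspaces of $R$ with eigenvalue below $1/2$. Then $R^{-1}\preceq2I+Y$, and Lemma 1(a) gives $\mathrm{Tr}(Y)\le4\Lambda\delta N$. Define the lists
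$$
\mathcal L_i=\{a:\ e_{i,a}^HYe_{i,a}\ge L_i^2/(2\Lambda^2)\}.
$$
The trace bound and (8) give $\sum_id_i|\mathcal L_i|\le32\kappa^2\Lambda^3N\le\Lambda^4m$. Hence at most $m/\Lambda^2$ constraints contain a variable whose list is longer than $\Lambda^6$.

Let $j$ be good, and let $h=h_{j,\alpha}$ attain $\mu_j$. For a variable $i$ of $j$, put $e=e_{i,\alpha_i}$. The Cauchy–Schwarz inequality gives
$$
L_i^2=|e^Hh|^2\le(e^HR^{-1}e)(h^HRh)\le\Lambda^2(2+e^HYe).
$$
Since $L_i^2\ge4\Lambda^2$, it follows that $\alpha_i\in\mathcal L_i$.

Assign to each variable an independent uniform element of its list, or any value if the list is empty. A good constraint with no long list is satisfied with probability at least $\Lambda^{-6\kappa}$. Therefore
$$
\#\{\text{good }j\}\le m/\Lambda^2+\sigma\Lambda^{6\kappa}m\le2m/\Lambda^2.
$$
By (9), $\sum_kq_k=O(N/\Lambda^2)$. The channel norms are polynomially bounded, so Lemma 1(b) gives $\sum_kr_k=O(N\log N/\Lambda^2)$. This is at most $N/(6\Lambda)$ for large $N$. ∎

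### Part (b)

Let $\eta=\epsilon/4$. By Zuckerman's derandomization [9] of Håstad's theorem, it is NP-hard to decide whether an $N$-vertex graph has independence number at least $N^{1-\eta}$ or at most $N^\eta$.

**Construction.** We first sign the edges so that the signed adjacency matrix $F$ has small norm. Let $p=\lceil1/\eta\rceil$. For independent uniform signs, only closed walks that use each edge an even number of times contribute to $\mathbb E\,\mathrm{Tr}(F^{2p})$. They visit at most $p+1$ vertices, so this expectation is $O(N^{p+1})$.

Conditional expectations can be computed by enumerating walks. Fixing the signs one at a time therefore gives, in polynomial time, $\|F\|=O(N^{1/2+\eta/2})$.

Put $\Gamma=I+F/\lceil N^{1/2+\eta}\rceil$. For large $N$, $\frac12I\preceq\Gamma\preceq\frac32I$. Let $H$ be a rational matrix that agrees with $2^N\Gamma^{1/2}$ to within $1/N$ in each entry.

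**Large independent set.** The columns of $\Gamma^{1/2}$ indexed by an independent set are orthonormal. Use them as beamformers, with $R=I$. Each served user has interference at most $1$ and SINR at least $(2^N-1)^2/2$. Hence $\mathsf{SR}(0)\ge N^{2-\eta}$.

**No large independent set.** Take any design with $R\in\mathcal R_\delta$, and let $S=\{k:\gamma_k\ge N^4\}$. Lemma 1(c) gives $\|X_S\|\le2$ and $\|X_S^HX_S-I\|_F=O(N^{-3/2})$. Lemma 1(a) gives
$$
\|R^{-1/2}-I\|_F^2=\sum_i\frac{(1-\sqrt{\lambda_i})^2}{\lambda_i}\le\delta N.
$$
The unit vector $\bar h_k=h_k/\|h_k\|$ is the normalization of $R^{-1/2}x_k$. Thus $\|\bar h_k-x_k\|\le2\|(R^{-1/2}-I)x_k\|$, and so
$$\sum_{k\in S}\|\bar h_k-x_k\|^2\le16\delta N.$$
The Gram matrix of the $\bar h_k$ agrees with $\Gamma$ up to $O(2^{-N})$ in each entry, so it has bounded norm. Comparing the two Gram matrices gives
$$
\|\Gamma_{S,S}-I\|_F=O\big(\sqrt{\delta N}+N^{-3/2}\big)=O(N^{1/2-a}).
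$$
Therefore $S$ spans $e_S=O(N^{2-2a+2\eta})$ edges. Turán's bound $|S|^2\le N^\eta(|S|+2e_S)$ gives $|S|=O(N^{1-a+2\eta})$.

Users in $S$ have rate $O(N)$, and all other users have rate $O(\log N)$. Hence $\mathsf{SR}(\delta)=O(N^{2-a+2\eta})$. The gap between the two cases is $\Omega(N^{a-3\eta})$, which exceeds $N^{a-\epsilon}$. ∎

## Appendix C: Proof of Theorem 3

Fix an optimal design. Since $\delta N\le1$, Lemma 1(a) gives $\frac13I\preceq R\preceq3I$. Let $S^*=\{k:\gamma_k\ge4N\}$. We construct one design to compete with the users outside $S^*$ and one to compete with those in $S^*$. The algorithm returns the better one.

**Users outside $S^*$.** Solve the semidefinite program
$$
\max\Big\{\sum_k\frac{h_k^HW_kh_k}{1+\|h_k\|^2}:\ W_k\succeq0,\ \sum_kW_k\preceq I\Big\}.
$$
The choice $W_k=w_kw_k^H/3$ shows that its value is at least $\frac19\sum_kq_k$. As in [1, Proposition 1], take the beamformers $W_kh_k/\sqrt{h_k^HW_kh_k}$, or zero if the denominator vanishes. Their outer products are dominated by the $W_k$, and they preserve the objective. With covariance $I$, their sum rate is therefore at least $\frac19\sum_kq_k$. By Lemma 1(b), this is an $\Omega(1/\log N)$ fraction of $\sum_{k\notin S^*}r_k$.

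**Users in $S^*$.** Put $b_k=\log(1+\|h_k\|^2)$ and $\bar h_k=h_k/\|h_k\|$, and solve
$$
P=\max\Big\{\sum_kb_kp_k:\ p_k\ge0,\ \sum_kp_k\bar h_k\bar h_k^H\preceq I\Big\}.
$$
Lemma 1(b) gives $|S^*|\le2N$, and then Lemma 1(c) gives $\|X_{S^*}\|\le2$. Since $\bar h_k=(\bar h_k^HR\bar h_k)^{1/2}R^{-1/2}x_k$, we obtain $\sum_{k\in S^*}\bar h_k\bar h_k^H\preceq36I$. Also $r_k\le3b_k$. Hence $\sum_{k\in S^*}r_k\le108P$.

Let $p$ be optimal. It satisfies $p_k\le1$ and $\sum_kp_k\le N$. Serving the strongest user alone, as in Theorem 1(a), gives rate $\max_kb_k\ge P/N$. This suffices when $\delta<64/N^2$.

Otherwise put $t=\sqrt\delta/4$, so that $tN\ge2$. Include each user in a set $S$ independently with probability $tp_k$, and define
$$b(S)=\sum_{k\in S}b_k,\qquad Z=\sum_{j,k\in S,\ j\ne k}|\bar h_j^H\bar h_k|^2.$$
The constraint on $p$ gives $\mathbb E[Z\mid k\in S]\le t^2N+2t\le2t^2N$. Consequently,
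$$
\mathbb E\Big[b(S)\Big(1-\frac Z{4t^2N}\Big)\Big]\ge\frac{tP}2.
$$
The expression inside the expectation is a cubic polynomial in the inclusion indicators. The method of conditional expectations therefore finds a set $S$ with $b(S)\ge tP/2$ and $Z\le\delta N/4\le1/4$.

Write the Gram matrix of $\{\bar h_k\}_{k\in S}$ as $I+F$. Then $\mathrm{Tr}(F)=0$, $\|F\|_F^2=Z$ and $\|F\|\le1/2$. Using $\sqrt x-1\le(x-1)/2$, we get
$$
E(S)\le\tfrac12\mathrm{Tr}\big[(I+F)^{-1}-I\big]=\tfrac12\mathrm{Tr}\big[F^2(I+F)^{-1}\big]\le Z.
$$
So $S$ satisfies (3). Since $E(S)\le1/4$, the design of Theorem 1(a) gives each $k\in S$ an SINR of at least $\|h_k\|^2/2$. Its sum rate is at least $b(S)/2\ge\sqrt\delta P/16$.

The overall ratio is $O(\log N+\min\{N,\delta^{-1/2}\})$. The second term dominates because $\delta\le1/N$. ∎

## Appendix D: Proof of Lemma 3

We prove (a) and (b) with errors $3\epsilon N$ and $5\epsilon N$. Rescaling $\epsilon$ then gives the lemma.

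**Step 1: bounding the covariance.** Let $b\ge4$ and $R\in\mathcal R_\delta$. At most $N/b$ eigenvalues of $R$ exceed $b$, and at least $N/2$ are at most $2$. Pair each large eigenvalue with a different small one. Replace both by their harmonic mean, which is at most twice the small one.

This preserves $\mathrm{Tr}(R^{-1})$ and does not increase $\mathrm{Tr}(R)$, so the new matrix $\tilde R$ lies in $\mathcal K$. Moreover,
$$
\mathrm{Tr}(A\tilde R)\le\mathrm{Tr}(AR)+\frac{2MN}b,\qquad\|R^{1/2}-\tilde R^{1/2}\|_*\le\frac N{\sqrt b}+\frac{2N}b.
$$
By the nuclear-norm form of $f$, a sufficiently large $b=b(M,\epsilon)$ gives $\max_{\mathcal K}f\ge\Psi_\delta(A,C)-\epsilon N$.

**Step 2: a bounded number of iterations.** Take $\nu=\epsilon/2$, so that $f\le f_\nu\le f+\epsilon N$. On the positive semidefinite cone, $f_\nu$ is concave, and
$$
\nabla f_\nu(R)=C^{1/2}(C^{1/2}RC^{1/2}+\nu^2I)^{-1/2}C^{1/2}-A
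$$
has spectral norm at most $L=M/\nu+M$. The usual telescoping bound for projected gradient ascent gives
$$
\max_{\mathcal K}f_\nu-\max_{t<T}f_\nu(R_t)\le\frac{b^2N}{2\mu T}+\frac{\mu L^2N}2.
$$
Choose $\mu=\epsilon/L^2$ and $T=\lceil b^2L^2/\epsilon^2\rceil$. Then some $t<T$ satisfies
$$
f_\nu(R_t)\ge\Psi_\delta(A,C)-2\epsilon N,\tag{10}
$$
which proves (a).

**Step 3: each projection is a scalar function of its argument.** Membership in $\mathcal K$ means that the eigenvalue vector lies in a closed, convex, permutation-invariant set. By the Hoffman–Wielandt inequality, the projection of $U\,\mathrm{diag}(y)U^H$ is $U\,\mathrm{diag}(p)U^H$, where $p$ is the projection of $y$ onto that set.

Apply the optimality condition for $p$ to the point obtained by swapping $p_i$ and $p_j$. It gives
$$(p_i-p_j)^2\le(p_i-p_j)(y_i-y_j),$$
so $|p_i-p_j|\le|y_i-y_j|$. By linear interpolation, there are 1-Lipschitz functions $\phi_t:\mathbb R\to[0,b]$ with
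$$
R_{t+1}=\phi_t\big(R_t+\mu\nabla f_\nu(R_t)\big).
$$

**Step 4: applying the same functions to $(A',C')$.** Let $f'$ and $f'_\nu$ be the objectives of the second pair. Keeping the functions $\phi_t$ fixed, define
$$
R'_0=I,\qquad R'_{t+1}=\phi_t\big(R'_t+\mu\nabla f'_\nu(R'_t)\big).
$$
Then $0\preceq R'_t\preceq bI$, although $R'_t$ need not be feasible.

Call a pair of matrix expressions $(Y,Y')$ *tame* if, for every $\zeta>0$, there is a noncommutative polynomial $P$ with
$$\|Y-P(A,C)\|\le\zeta,\qquad\|Y'-P(A',C')\|\le\zeta,$$
whose degree and sum of absolute coefficients are bounded in terms of $\zeta,M,\epsilon$ only. The polynomial itself may depend on the data.

Sums and products preserve tameness. So does applying a function from a fixed bounded equicontinuous family to a Hermitian pair with spectra in a fixed compact interval. To see this, first approximate the function by a Bernstein polynomial, whose degree and coefficients are bounded uniformly over the family. Then use the fact that this polynomial is Lipschitz in spectral norm on bounded sets of matrices, with a constant independent of $N$.

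The recursion uses only $\sqrt x$ on $[0,M]$, $(x+\nu^2)^{-1/2}$ on $[0,Mb]$, and $\phi_t$ on $[-\mu L,b+\mu L]$. By induction, $(R_t,R'_t)$ is tame for $t<T$. So is the pair of matrices whose traces define $f_\nu(R_t)$ and $f'_\nu(R'_t)$. So is $(\psi(R_t),\psi(R'_t))$, uniformly over 1-Lipschitz functions $\psi$ on $[0,b]$ with $\psi(0)=0$.

Hence there are $d$ and $\eta$, depending only on $M$ and $\epsilon$, for which the hypothesis of (b) implies
$$
|f_\nu(R_t)-f'_\nu(R'_t)|\le\epsilon N,\qquad\sup_\psi|\tau(\psi(R_t))-\tau(\psi(R'_t))|\le\epsilon/L.\tag{11}
$$

**Step 5: restoring feasibility.** Take $t$ from (10). By Kantorovich–Rubinstein duality, the second bound in (11) says that the ordered eigenvalues satisfy
$$\sum_i|\lambda_i(R_t)-\lambda_i(R'_t)|\le\epsilon N/L.$$
Let $R''$ have the eigenvectors of $R'_t$ and the correspondingly ordered eigenvalues of $R_t$. Then $R''\in\mathcal R_\delta$ and $\|R''-R'_t\|_*\le\epsilon N/L$. The gradient bound, (10) and (11) give
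$$
\Psi_\delta(A',C')\ge f'_\nu(R'')-\epsilon N\ge f'_\nu(R'_t)-2\epsilon N\ge\Psi_\delta(A,C)-5\epsilon N.
$$
Exchanging the two pairs proves (b). ∎

## Appendix E: Proof of Lemma 4

**Step 1: uniform concentration.** Write $h_k=\Sigma_k^{1/2}z_k/\sqrt N$, where $Z=[z_1,\dots,z_K]$ is standard complex Gaussian. The map $Z\mapsto H$ is $\sqrt{s/N}$-Lipschitz in Frobenius norm.

Adding independent columns with covariances $(sI-\Sigma_k)/N$ turns $H$ into a matrix with i.i.d. entries. Jensen's inequality and the standard norm bound for such matrices [18] give $\mathbb E\|H\|\le M/2$ for some $M=M(\beta,s)$. By Gaussian concentration, $\Pr(\|H\|>M)=e^{-\Omega(N)}$, and each fixed moment of $\|H\|$ is bounded.

Let $\hat H$ be the Frobenius projection of $H$ onto the spectral-norm ball of radius $M$. Let $\hat m$ be $m$ evaluated at $\hat H$. On that ball, $m$ is $2\ell M^{2\ell-1}/\sqrt N$-Lipschitz in Frobenius norm. Thus $\hat m$ is $O(1/N)$-Lipschitz in $Z$, and for fixed $y_1,\dots,y_\ell$,
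$$
\Pr\big(|\hat m-\mathbb E\hat m|>\eta/6\big)=e^{-\Omega(N^2)}.
$$
The difference $\hat m-\mathbb E\hat m$ is multilinear in the $y_i$, so its modulus is maximized at vectors in $\{0,1\}^K$. There are only $2^{K\ell}=e^{O(N)}$ such tuples. Also, $|\mathbb E\hat m-\mathbb Em|\to0$ uniformly, by the tail bound on $\|H\|$.

Hence, with probability $1-e^{-\Omega(N)}$, we have $\|H\|\le M$ and $|m-\mathbb Em|\le\eta/3$ for all $\ell\le d$ and all $y_i$. It remains to find groups such that permutations within them change $\mathbb Em$ by at most $\eta/3$.

**Step 2: the expectation is an average of bounded terms.** We have
$$
\mathbb Em=\frac1N\sum_{k_1,\dots,k_\ell}\ \prod_iy_i(k_i)\cdot\mathbb E\,\mathrm{Tr}\big(h_{k_1}h_{k_1}^H\cdots h_{k_\ell}h_{k_\ell}^H\big).
$$
Let $\chi=(1\,2\cdots\ell)$, and let $\#$ count the cycles of a permutation. By Wick's formula [19], the last expectation is a sum over the permutations $\sigma$ of $[\ell]$ with $k_{\sigma(i)}=k_i$ for all $i$. The term for $\sigma$ is $N^{-\ell}$ times a product of $\#(\sigma\chi)$ traces, which together contain $\ell$ covariance matrices. It is therefore computable in polynomial time.

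Suppose the tuple has $r$ distinct entries. Then $\#(\sigma)\ge r$. The standard inequality $\#(\sigma)+\#(\sigma\chi)\le\ell+1$ shows that the expectation has modulus at most $\ell!\,s^\ell N^{1-r}$.

Now collect the tuples by their pattern of coincidences. This writes $\mathbb Em$ as a sum of at most $\ell^\ell$ forms
$$
K^{-r}\sum_{j_1,\dots,j_r}\mathcal T(j_1,\dots,j_r)\,\tilde y_1(j_1)\cdots\tilde y_r(j_r).\tag{12}
$$
Each $\tilde y_i\in[0,1]^K$ is an entrywise product of some of $y_1,\dots,y_\ell$. The array $\mathcal T$ depends only on the covariances, vanishes on repeated indices, and satisfies $|\mathcal T|\le T_0:=d!(\beta s)^d$.

**Step 3: grouping.** Take each array $\mathcal T$, for all $\ell\le d$, and each of its $r$ positions. Regard $\mathcal T$ as the kernel of an operator from $L^2([K])$, in that position, to $L^2([K]^{r-1})$. Both spaces carry uniform probability measures.

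This operator has Hilbert–Schmidt norm at most $T_0$. For a parameter $\alpha>0$, at most $(T_0/\alpha)^2$ of its singular values exceed $\alpha$. Each corresponding unit right singular vector $\psi$ satisfies $|\psi(k)|\le T_0/\alpha$, because it is the adjoint applied to a unit vector and divided by the singular value.

Round the real and imaginary parts of all these vectors to a grid of mesh $\alpha/T_0$. Put two users in the same group when all their rounded values agree. The number of groups is bounded in terms of $d,\beta,s,\alpha$, and the computation takes time $N^{O(d)}$.

Let $\pi$ preserve the groups, and let $\tilde y\in[0,1]^K$. The vector $e=\tilde y-\tilde y\circ\pi$ has entries in $[-1,1]$ and sums to zero on each group. Thus $|\langle\psi,e\rangle|\le2\alpha/T_0$ for each selected $\psi$. Splitting the singular values at $\alpha$ gives
$$\|\mathcal Te\|_{L^2}\le\alpha+T_0\cdot\frac{2\alpha}{T_0}=3\alpha.$$
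Replace the vectors $\tilde y_i$ in (12) by $\tilde y_i\circ\pi$ one at a time. The product of the other factors has $L^2$ norm at most $1$, so each replacement changes (12) by at most $3\alpha$. In total, $\mathbb Em$ changes by at most $3d^{d+1}\alpha$. Taking $\alpha=\eta/(9d^{d+1})$ completes the proof. ∎

## References

[1] J. Wu, Z. Wang, Y.-F. Liu, and F. Liu, "Efficient global algorithms for transmit beamforming design in ISAC systems," arXiv:2404.00055, 2024.

[2] F. Liu, Y.-F. Liu, A. Li, C. Masouros, and Y. C. Eldar, "Cramér-Rao bound optimization for joint radar-communication beamforming," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[3] X. Zhao, M. Li, Y.-F. Liu, Q. Shi, and A. M.-C. So, "Optimal low-dimensional structures of ISAC beamforming: Theory and efficient algorithms," arXiv:2602.07502, 2026.

[4] M. Zhu, L. Li, S. Xia, and T.-H. Chang, "Information and sensing beamforming optimization for multi-user multi-target MIMO ISAC systems," in *Proc. IEEE ICASSP*, 2023.

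[5] T. Fang, M. Ma, M. Juntti, N. Shlezinger, A. L. Swindlehurst, and N. T. Nguyen, "Optimal ISAC beamforming structure and efficient algorithms for sum rate and CRLB balancing," arXiv:2503.09489, 2025.

[6] X. Liu, T. Huang, and Y. Liu, "Transmit design for joint MIMO radar and multiuser communications with transmit covariance constraint," arXiv:2109.00779, 2021.

[7] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, 2008.

[8] I. Dinur, P. Harsha, and G. Kindler, "Polynomially low error PCPs with polyloglog n queries via modular composition," in *Proc. ACM STOC*, 2015; arXiv:1505.06362.

[9] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory Comput.*, vol. 3, 2007.

[10] I. Dinur and S. Safra, "On the hardness of approximating label-cover," *Inf. Process. Lett.*, vol. 89, 2004.

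[11] S. Wagner, R. Couillet, M. Debbah, and D. T. M. Slock, "Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[12] A. Adhikary, J. Nam, J.-Y. Ahn, and G. Caire, "Joint spatial division and multiplexing: The large-scale array regime," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[13] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[14] D. Jekel, "An elementary approach to free entropy theory for convex potentials," *Anal. PDE*, vol. 13, 2020.

[15] B. Hayes, D. Jekel, B. Nelson, and T. Sinclair, "A random matrix approach to absorption in free products," *Int. Math. Res. Not.*, 2021.

[16] S. Shi, M. Schubert, and H. Boche, "Downlink MMSE transceiver optimization for multiuser MIMO systems: Duality and sum-MSE minimization," *IEEE Trans. Signal Process.*, vol. 55, 2007.

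[17] Q. Shi, M. Razaviyayn, Z.-Q. Luo, and C. He, "An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] J. A. Mingo and R. Speicher, *Free Probability and Random Matrices*. Springer, 2017.
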